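\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Xc}{\mathcal{X}}

\begin{document}
\title{Tracking Randomly Drifting Distributions at the Optimal Rate for Every VC Class}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Classifiers are often trained on data whose distribution changes over time. If the distribution moves by $\Delta$ per step in total variation, the optimal excess risk for a class of VC dimension $d$ is of order $(d\Delta)^{1/3}$. That rate is caused by steps that all point the same way. Random drift has long been known to be easier in special models, but its cost for general classes has remained open. We show that when the predictable part of each step has size $\delta\le\Delta$, the minimax excess risk after $T$ examples is of order $\sqrt{d/T}+\sqrt{d\Delta}+(d\delta)^{1/3}$. This holds for every VC class, without logarithmic factors or smoothness assumptions. The main tool is a uniform inequality for martingales of probability measures that depends on the VC dimension and not on the Littlestone dimension. Our learner uses a different window at each scale, and we prove that no fixed weighting of the examples makes empirical risk minimization optimal. For noise-free targets that follow a reversible random walk, we obtain the rate $(d\Delta)^{2/3}$ up to a logarithm.
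\end{abstract}

\section{Introduction}
Learning under distribution drift arises in forecasting, spam filtering, and recommendation. The basic question is how accurately a class of VC dimension $d$ can be tracked when consecutive distributions are $\Delta$-close \cite{bartlett,hl}. For worst-case drift the answer is classical: the optimal excess risk is of order $(d\Delta)^{1/3}$, and $(d\Delta)^{1/2}$ for noise-free labels \cite{barve,hl,long}. Later work measures drift by a discrepancy \cite{mohri}, allows general bounds on the drift over several steps \cite{mu1}, and adapts to unknown drift \cite{mu2}. The question of how much is gained when the drift is \emph{random} goes back to Kuh, Petsche and Rivest \cite{kpr1,kpr2}, but the existing answers concern special models. For example, half-planes and perceptrons are treated in \cite{biehl,kpr1,kpr2}, and strongly convex risks with a randomly walking minimizer in \cite{towfic}. Jeong et al.\ \cite{jeong} derive asymptotically optimal sample weights for smooth parametric losses under random shifts, and they name the combination of systematic and random shift as a case beyond their model. For a general VC class, we know of no earlier result that turns randomness of the steps into a rate better than the worst-case one.

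The difficulty is uniformity. After $n$ unbiased steps, the risk of one classifier has moved by about $\Delta\sqrt n$, but a learner needs this for all classifiers at once. Uniform laws for martingales are governed by the Littlestone dimension \cite{alon,rst}, which is infinite even for thresholds on the line. The usual remedy is to assume that all distributions have bounded density with respect to one measure \cite{hrs}, and drifting distributions need not have this property. We show that it can be dropped. The fact that the martingale remains a probability measure is enough to bring back the VC dimension.

In this paper, we determine the minimax tracking rate of every VC class, up to universal constants, for every mixture of systematic and random drift. Fully systematic drift gives the classical $(d\Delta)^{1/3}$, and unbiased drift gives $(d\Delta)^{1/2}$. We prove that weighted empirical risk minimization (ERM) misses this rate by the fourth root of a logarithm, whatever its weights. We also improve the noise-free exponent from $1/2$ to $2/3$ for all reversible random walks on a VC class.

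\section{Problem Formulation and Algorithm}
Let $\Hc$ be a class of classifiers $h:\Xc\to\{0,1\}$ of VC dimension $d\ge1$. The error set of $h$ is $L_h=\{(x,y):h(x)\ne y\}$, and $\Lc=\{L_h:h\in\Hc\}$ also has VC dimension $d$. For a signed measure $\nu$ and a family of sets $\Ac$, let $\|\nu\|_\Ac=\sup_{A\in\Ac}|\nu(A)|$. We omit the subscript when $\Ac$ consists of all measurable sets, so $\|P-Q\|$ is the total variation distance. We assume the usual measurability conditions (a countable class on a standard Borel space suffices). The letters $c,C$ denote positive universal constants that may change between occurrences. We write
\[
\Lambda(s)=\ln(e+1/s),\qquad \lambda(s)=s\sqrt{\Lambda(s)} .
\]
The function $\lambda$ is increasing, and $\lambda(as)\le a\lambda(s)$ for $a\ge1$.

\vspace{.2cm}\noindent
{\bf Systematic and Random Drift:} An environment is a sequence $P_1,P_2,\ldots$ of random probability measures on $\Xc\times\{0,1\}$. Let $\Fc_t=\sigma(P_1,\ldots,P_t)$. For $0<\Delta\le1$ and $0\le\delta\le\Delta$, we say that it has \emph{$(\delta,\Delta)$-drift} if, for all $t$,
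\begin{equation}\label{model}
\E\|P_{t+1}-P_t\|^2\le\Delta^2,\qquad \E\big\|\,\E[P_{t+1}\mid\Fc_t]-P_t\big\|\le\delta .
\end{equation}
Thus $\Delta$ bounds a step and $\delta$ bounds its predictable part. The case $\delta=\Delta$ contains the classical worst-case model, and $\delta=0$ means that $(P_t)$ is a martingale. Features and labels may both drift, and the steps need not be independent.

Given the whole environment, the examples $Z_t=(X_t,Y_t)\sim P_t$ are independent. A learner sees $Z_1,\ldots,Z_T$ and returns a classifier $\hat h$, possibly randomized and possibly outside $\Hc$. Its excess risk is
\[
\Ec_T(\hat h)=\E\Big[P_{T+1}(L_{\hat h})-\inf_{h\in\Hc}P_{T+1}(L_h)\Big].
\]
The comparator is chosen with knowledge of the realized $P_{T+1}$.

As an example, let $P_t$ be uniform on a population of $N$ labeled individuals. At each step a uniformly chosen individual is replaced. With probability $p$ the newcomer is arbitrary, and otherwise it is a copy of an independently and uniformly chosen individual. Then \eqref{model} holds with $\Delta=1/N$ and $\delta=p/N$. Even for $p=0$, a population of distinct individuals moves a constant distance in total variation within $N$ steps, so the steps do not cancel in that norm.

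\vspace{.2cm}\noindent
{\bf Multiscale Window Learner:} Let $\hat P_v$ be the empirical measure of the last $v$ examples. The learner has one integer parameter $w$ with $d\le w\le T/2$. Set
\[
\varepsilon=\sqrt{d/w},\qquad J=\lceil\log_2(1/\varepsilon)\rceil+1,\qquad w_j=\lceil 2^{-j/2}w\rceil .
\]
Let $\tilde P$ be the empirical measure of the \emph{pilot block} $Z_{T-2w+1},\ldots,Z_{T-w}$. For $0\le j<J$, choose a smallest $2^{-j}$-cover $\Hc_j\subseteq\Hc$ in the pseudometric $\tilde P(h\ne h')$, and let $\pi_jh$ be an element of $\Hc_j$ nearest to $h$. The cover $\Hc_0$ has one element $h_0$. Put $\pi_Jh=h$. The learner returns a minimizer over $\Hc$ of
\begin{equation}\label{alg}
\hat R(h)=\sum_{j=1}^{J}\Big(\hat P_{w_j}(L_{\pi_jh})-\hat P_{w_j}(L_{\pi_{j-1}h})\Big).
\end{equation}
A minimizer exists because $\hat R$ takes finitely many values. The sum is a chaining decomposition in which finer corrections use fewer samples, as in multilevel Monte Carlo \cite{giles}. Fine corrections are numerous, so some of them drift far. They also have small variance, so a short window is enough to estimate them.

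\section{Theoretical Result: Optimal Tracking Rate}
The main theorem separates the costs of sampling, random drift, and systematic drift.

\begin{theorem}\label{main}
For every class $\Hc$ of VC dimension $d\ge1$ and all $T\ge1$, $0<\Delta\le1$ and $0\le\delta\le\Delta$, let
\[
r^*=\min\Big\{1,\ \sqrt{d/T}+\sqrt{d\Delta}+(d\delta)^{1/3}\Big\}.
\]
Then
\[
c\,r^*\le\inf_{\hat h}\ \sup_{(\delta,\Delta)\text{-drift}}\Ec_T(\hat h)\le C\,r^* .
\]
The upper bound is attained by \eqref{alg} with $w=\lfloor\min\{T/2,\,1/\Delta,\,(d/\delta^2)^{1/3}\}\rfloor$ if this is at least $d$, and by any classifier otherwise.
\end{theorem}

All proofs are in the Appendix. Solving for the drift gives the form in which the classical results are stated. There, the tolerable step size is of order $\epsilon^3/d$.

\begin{corollary}
Let $0<\epsilon\le c$. Excess risk $\epsilon$ can be guaranteed at every time $T\ge Cd/\epsilon^2$ if $\Delta\le c\epsilon^2/d$ and $\delta\le c\epsilon^3/d$. It cannot be guaranteed at any time if $\Delta\ge C\epsilon^2/d$ or $\delta\ge C\epsilon^3/d$.
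\end{corollary}

The upper bound rests on the following inequality.

\begin{theorem}\label{unif}
Let $Q_0,\ldots,Q_n$ be random probability measures adapted to a filtration $(\Fc_k)$. Let $\sigma>0$ and $b\ge0$ satisfy
\begin{equation}\label{budget}
\sum_{k=1}^n\E\|Q_k-Q_{k-1}\|^2\le\sigma^2,\qquad
\sum_{k=1}^n\E\big\|\,\E[Q_k\mid\Fc_{k-1}]-Q_{k-1}\big\|\le b .
\end{equation}
Then every family $\Ac$ of VC dimension at most $d$ satisfies
\[
\E\|Q_n-Q_0\|_\Ac\le 2b+C\lambda(\sigma\sqrt d).
\]
\end{theorem}

The statement is false for signed measures. Indeed, if masses $\pm1/n$ with random signs are placed along a binary search on the line, some half-line contains exactly the positive ones, although $\sigma^2=1/n$. The logarithm in $\lambda$ is needed already for $d=1$, by the construction in Section~\ref{pferm}.

\section{Further Results}
We next compare \eqref{alg} with the standard weighted learner. We then treat noise-free labels and time-averaged risk.

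\subsection{A Single Weight Sequence Is Suboptimal}
Given deterministic weights $\alpha\in\R^T$ with $\sum_t\alpha_t=1$, weighted ERM minimizes $\sum_t\alpha_t\1\{h(X_t)\ne Y_t\}$ over $\Hc$. This includes sliding windows and exponential forgetting.

\begin{theorem}\label{erm}
(i) Under $(\delta,\Delta)$-drift, ERM on a suitable sliding window satisfies
\[
\Ec_T\le C\Big(\sqrt{d/T}+\sqrt{d\Delta}\,\Lambda(d\Delta)^{1/4}+(d\delta)^{1/3}\Big).
\]
(ii) There is a class of VC dimension $1$ with the following property. For all $\Delta\le c$, all $T$ and all $\alpha$, some environment with $(0,\Delta)$-drift makes weighted ERM suffer $\Ec_T\ge c\sqrt\Delta\,\ln^{1/4}(1/\Delta)$, however ties are broken.
\end{theorem}

A single window is therefore optimal for worst-case drift but not for random drift.

\subsection{Random Walks of a Noise-Free Target}
A noise-free label can change in only one direction, so a moving target is not a martingale in the sense of \eqref{model}. The natural model here is a random walk on the class. Let $(S_t)$ be a stationary reversible Markov chain on a finite set, and let the target $f_t\in\Hc$ be a fixed function of $S_t$. The features are drawn independently from a fixed $\mu$, independently of the chain, and $Y_t=f_t(X_t)$. We call this a \emph{$\Delta$-walk} if $\E[\mu(f_t\ne f_{t+1})^2]\le\Delta^2$. The learner knows neither the chain nor $\mu$.

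\begin{theorem}\label{walk}
Let $d\Delta\le1/8$ and $w=\lceil d\,\Lambda(d\Delta)^{1/3}(d\Delta)^{-2/3}\rceil$. For every $\Delta$-walk on a class of VC dimension $d$ and every $T\ge w$, ERM on the last $w$ examples satisfies
\[
\Ec_T\le C\big(d\Delta\,\Lambda(d\Delta)\big)^{2/3}.
\]
Conversely, there is a $\Delta$-walk on a class of VC dimension $d$ for which every learner has $\Ec_T\ge c(d\Delta)^{2/3}$ at every time $T$.
\end{theorem}

The exponent $2/3$ is familiar from randomly rotating half-planes and perceptrons \cite{biehl,kpr2}. Theorem~\ref{walk} shows that it requires no geometry beyond finite VC dimension.

\subsection{Averaging over Time}
Theorem~\ref{main} uses the classical criterion, a guarantee at each given time. When only the labels drift, the random part can cause trouble at any one time, but it cannot do so persistently.

\begin{proposition}\label{avg}
Suppose that all $P_t$ have the same feature marginal $\mu$, and that \eqref{model} holds with $\delta>0$ and any $\Delta$. Then a randomized learner achieves
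\[
\limsup_{n\to\infty}\frac1n\sum_{T=1}^n\Ec_T\le C\big(d\delta\,\Lambda(d\delta)\big)^{1/3}.
\]
\end{proposition}

\section{Conclusion}
We found the minimax rate for tracking any VC class under a combination of systematic and random drift. The systematic part enters through a cube root and the random part through a square root, and the Littlestone dimension plays no role. Our learner uses bounds on $\delta$ and $\Delta$, and we make no claim about its running time. It remains open whether the logarithm in Theorem~\ref{walk} can be removed, and whether Proposition~\ref{avg} extends to drifting features.

\section{Appendix: Proofs}
\subsection{Standard Tools}
If a signed measure $\nu$ has total mass zero and the values of $g$ lie in an interval of length $a$, then $|\int g\,d\nu|\le a\|\nu\|$. A family of VC dimension $d$ has at most $(en/d)^d$ traces on $n\ge d$ points. Its pairwise differences, and likewise its symmetric differences, have at most $(en/d)^{2d}$ traces and VC dimension at most $Cd$.

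\begin{lemma}\label{vc}
Let $Z_1,\ldots,Z_n$ be independent with laws $P_1,\ldots,P_n$, empirical measure $\hat P$ and average law $\bar P$. Let $\Ac$ have VC dimension at most $d$.
\begin{enumerate}
\item[(a)] For every probability measure $Q$ and $r\in(0,1]$, the family $\Ac$ contains an $r$-cover in the pseudometric $Q(A\triangle A')$ of size at most $\exp(Cd\ln(e/r))$.
\item[(b)] For $\alpha\in\R^n$, $\ \E\sup_{A\in\Ac}|\sum_i\alpha_i(\1_A(Z_i)-P_i(A))|\le C\sqrt d\,\|\alpha\|_2$.
\item[(c)] Let $\Bc$ have at most $e^K$ traces on any $n$ points, where $K\ge1$. Then $\E\sup_{B\in\Bc}(\bar P(B)-2\hat P(B))\le CK/n$. If $\bar P(B)\le r$ for all $B\in\Bc$, then also
\[
\E\|\hat P-\bar P\|_\Bc\le C\big(\sqrt{rK/n}+K/n\big).
\]
\end{enumerate}
\end{lemma}

Part (a) is Haussler's bound \cite{haussler}. Part (b) follows from symmetrization and Dudley's integral \cite{blm}, using (a) for the measure with weights proportional to $\alpha_i^2$. For (c), let $\xi_i$ be independent uniform signs. Symmetrization bounds the first expectation by $n^{-1}\E\sup_B\sum_i(3\xi_i-1)\1_B(Z_i)$. This is at most $9K/(2n)$, because $\E\exp(\frac29(3\xi_i-1))\le1$. If $x$ denotes the second expectation, symmetrization and the maximal inequality for $e^K$ Rademacher sums give $x\le C\sqrt{(r+x)K/n}$, which implies the claim.

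The next lemma is the martingale form of Nemirovski's inequality.

\begin{lemma}\label{finite}
Assume \eqref{budget}, and let the sets $A_1,\ldots,A_N$ be chosen $\Fc_0$-measurably. Then
$\E\max_i|Q_n(A_i)-Q_0(A_i)|\le b+2e\sigma\sqrt{1+\ln N}$.
\end{lemma}
\begin{proof}
Take the Doob decomposition of the vector $(Q_k(A_i)-Q_0(A_i))_{i\le N}$. Its predictable part contributes at most $b$. Its martingale part $M_k$ has increments $y_k$ with $\E\|y_k\|_\infty^2\le4\E\|Q_k-Q_{k-1}\|^2$. For $p\ge2$, the function $G(x)=\|x\|_p^2$ satisfies $G(x+y)\le G(x)+\langle\nabla G(x),y\rangle+(p-1)\|y\|_p^2$ \cite{dumbgen}. With $p=2+\ln N$, summing over $k$ gives
$\E\|M_n\|_\infty^2\le\E\|M_n\|_p^2\le4(p-1)N^{2/p}\sigma^2\le4e^2(1+\ln N)\sigma^2$. \qed
\end{proof}

\subsection{Proof of Theorem \ref{unif}}
Let $s=\sigma\sqrt d$. We may assume $s\le1$, since the left side is at most $1$. Choose an $s$-cover $A_1,\ldots,A_N$ of $\Ac$ under $Q_0$ as in Lemma~\ref{vc}(a), and let
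\[
\Bc=\{A\triangle A':A,A'\in\Ac,\ Q_0(A\triangle A')\le s\}.
\]
Both are determined by $\Fc_0$. Replacing each $A$ by its nearest $A_i$ gives
\[
\|Q_n-Q_0\|_\Ac\le\max_i|Q_n(A_i)-Q_0(A_i)|+s+\sup_{B\in\Bc}Q_n(B).
\]
By Lemma~\ref{finite}, the maximum has expectation at most $b+C\lambda(s)$. It remains to show that the initially small sets all stay small:
\begin{equation}\label{small}
\E\sup_{B\in\Bc}Q_n(B)\le b+C\lambda(s).
\end{equation}

We smooth the supremum by evaluating it on an imaginary sample, a device related to random playout in online learning \cite{rss}. For an integer $m\ge d$ and a probability measure $Q$, define
\[
\varphi(z_1,\ldots,z_m)=\sup_{B\in\Bc}\frac1m\sum_{i=1}^m\1_B(z_i),\qquad \Psi(Q)=\int\varphi\,dQ^{\otimes m}.
\]
Jensen's inequality and Lemma~\ref{vc}(c), respectively, give
\begin{equation}\label{ends}
\sup_{B\in\Bc}Q(B)\le\Psi(Q),\qquad \Psi(Q_0)\le C\Big(s+\frac{d\ln(em/d)}m\Big).
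\end{equation}

The function $\varphi$ is symmetric, and changing one argument changes it by at most $1/m$. Let $Q,Q'$ be probability measures, let $D=Q'-Q$, and consider the polynomial $\psi(u)=\Psi(Q+uD)$ on $[0,1]$. We have
\[
\psi'(0)=\int g_Q\,dD,\qquad\text{where}\quad g_Q(z)=m\int\varphi(z,\cdot)\,dQ^{\otimes(m-1)} .
\]
The values of $g_Q$ lie in an interval of length $1$. If $m=1$ then $\psi''=0$, and otherwise
\[
\psi''(u)=m(m-1)\int\varphi\;d\big(D\otimes D\otimes(Q+uD)^{\otimes(m-2)}\big).
\]
Integrating out $z_1$ leaves a function bounded in absolute value by $\|D\|/m$. Integrating out $z_2$ then leaves a function bounded by $2\|D\|^2/m$. The remaining integrations do not increase this bound, because $Q+uD$ is a probability measure. Hence $|\psi''|\le2m\|D\|^2$, and Taylor's formula gives
\begin{equation}\label{smooth}
\Psi(Q')\le\Psi(Q)+\int g_Q\,d(Q'-Q)+m\|Q'-Q\|^2 .
\end{equation}

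Apply \eqref{smooth} with $Q=Q_{k-1}$ and $Q'=Q_k$. Since $g_{Q_{k-1}}$ is $\Fc_{k-1}$-measurable, the conditional mean of the middle term is at most $\|\E[Q_k\mid\Fc_{k-1}]-Q_{k-1}\|$. Summing over $k$ and using \eqref{ends}, we obtain
\[
\E\sup_{B\in\Bc}Q_n(B)\le C\Big(s+\frac{d\ln(em/d)}m\Big)+b+\frac{ms^2}d .
\]
Take $m=\lceil d\sqrt{\Lambda(s)}/s\rceil$. Then $m\ge d$ and $\ln(em/d)\le C\Lambda(s)$, so \eqref{small} follows. \qed

\subsection{Proof of Theorem \ref{main}}
{\bf Upper bound.} If $w<d$, then $r^*\ge c$ and there is nothing to prove. Otherwise $\varepsilon\le Cr^*$, and the choice of $w$ gives
\begin{equation}\label{tune}
\Delta\sqrt{dw}\le\varepsilon,\qquad \delta w\le\varepsilon .
\end{equation}
The choice of $J$ gives, for $1\le j\le J$,
\begin{equation}\label{scales}
\varepsilon\le4\cdot2^{-j},\qquad \ln(1/\varepsilon)\le J,\qquad 2^{-j/2}w\le w_j\le2\cdot2^{-j/2}w .
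\end{equation}
The last inequality uses $2^{-j/2}w\ge\varepsilon w/2\ge1/2$.

Let $\Dc=\{L_h\setminus L_{h'}:h,h'\in\Hc\}$. Let $\Bc_j\subseteq\Dc$ consist of the sets $L_{\pi_jh}\setminus L_{\pi_{j-1}h}$ and $L_{\pi_{j-1}h}\setminus L_{\pi_jh}$ for $h\in\Hc$. These families depend only on the pilot block. For $j<J$, Lemma~\ref{vc}(a) gives $|\Bc_j|\le e^{Cdj}$. The family $\Bc_J$ has at most $(e/\varepsilon^2)^{2d}\le e^{CdJ}$ traces on $w$ or fewer points.

If every $\hat P_{w_j}$ in \eqref{alg} is replaced by $P_{T+1}$, the sum telescopes to $P_{T+1}(L_h)-P_{T+1}(L_{h_0})$. Write $\bar P_v=v^{-1}\sum_{t=T-v+1}^TP_t$. Since $\hat h$ minimizes $\hat R$,
\begin{equation}\label{split}
\Ec_T(\hat h)\le4\sum_{j=1}^J\Big(\E\|\bar P_{w_j}-P_{T+1}\|_{\Bc_j}+\E\|\hat P_{w_j}-\bar P_{w_j}\|_{\Bc_j}\Big).
\end{equation}
We show that both terms are at most $Cj2^{-j/4}\varepsilon$, which sums to $C\varepsilon$.

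\emph{Drift terms.} Theorem~\ref{unif}, applied to $P_t,\ldots,P_{T+1}$, gives
\begin{equation}\label{crude}
\E\|P_t-P_{T+1}\|_\Dc\le2\delta v+C\lambda(\Delta\sqrt{dv})\qquad\text{for }1\le T+1-t\le v .
\end{equation}
For $j=J$, average \eqref{crude} over the window, with $v=w_J$. By \eqref{tune} and \eqref{scales}, the drift term is at most $C2^{-J/2}\varepsilon+C\lambda(2^{-J/4}\varepsilon)\le C\sqrt J\,2^{-J/4}\varepsilon$.

For $j<J$ we use finiteness of $\Bc_j$. The conditional law of the pilot block given the environment is $\Fc_{T-w}$-measurable. Adding the pilot block to $\Fc_t$ for $t>T-w$ therefore does not change $\E[P_{t+1}\mid\Fc_t]$. In this larger filtration, $\Bc_j$ is known at every time $t>T-w$. Apply Lemma~\ref{finite} to $P_t,\ldots,P_{T+1}$ and average over the window. The drift term is at most
\[
\delta w_j+C\Delta\sqrt{w_j\,dj}\le C\sqrt j\,2^{-j/4}\varepsilon .
\]

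\emph{Sampling terms.} Let $r_j=\sup_{B\in\Bc_j}\bar P_{w_j}(B)$. Each $B\in\Bc_j$ has $\tilde P(B)\le3\cdot2^{-j}$, so $r_j\le3\cdot2^{-j}+\|\tilde P-\bar P_{w_j}\|_\Dc$. Compare $\tilde P$ with the average law of the pilot block by Lemma~\ref{vc}(b). Then compare that average and $\bar P_{w_j}$ with $P_{T+1}$ by \eqref{crude}, with $v=2w$. This gives
\[
\E r_j\le3\cdot2^{-j}+C\lambda(\varepsilon)\le3\cdot2^{-j}+C\lambda(4\cdot2^{-j})\le Cj2^{-j}.
\]
Given the environment and the pilot block, $\Bc_j$ and $r_j$ are fixed, and the last $w_j\le w$ examples are independent with laws $P_t$. Lemma~\ref{vc}(c) with $K=Cdj$, followed by Jensen's inequality, bounds the sampling term by
\[
C\sqrt{\frac{dj\,\E r_j}{w_j}}+\frac{Cdj}{w_j}\le Cj2^{-j/4}\varepsilon+Cj2^{j/2}\varepsilon^2\le Cj2^{-j/4}\varepsilon .
\]
The last step uses \eqref{scales}. This proves the upper bound.

\vspace{.2cm}\noindent
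{\bf Lower bound.} We use Assouad's method. The first two constructions below are the classical ones (cf.\ \cite{barve}). Let the features be uniform on shattered points $x_1,\ldots,x_d$, and let
\[
P_t(Y=1\mid X=x_i)=(1+\xi_ia_{t,i})/2 .
\]
Here the $\xi_i$ are independent uniform signs, and $(a_{t,i})$ is an array with entries in $[-\frac12,\frac12]$, independent of the signs and constant after time $T+1$. Then $\|P_{t+1}-P_t\|=\frac1{2d}\sum_i|a_{t+1,i}-a_{t,i}|$.

Reveal the array to the learner. Predicting the less likely label at $x_i$ costs $|a_{T+1,i}|/d$. Given the array and the other signs, the Kullback--Leibler divergence between the laws of the sample for $\xi_i=1$ and $\xi_i=-1$ is
\[
\frac1d\sum_{t\le T}a_{t,i}\ln\frac{1+a_{t,i}}{1-a_{t,i}}\le2V_i,\qquad\text{where}\quad V_i=\frac2d\sum_{t\le T}a_{t,i}^2 .
\]
By Pinsker's inequality, every learner satisfies
\begin{equation}\label{assouad}
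\Ec_T\ge\frac1{2d}\sum_{i=1}^d\E\Big[|a_{T+1,i}|\big(1-\sqrt{V_i}\big)\Big].
\end{equation}

First, take $a_{t,i}=a=\min\{\frac12,\sqrt{d/(8T)}\}$. There is no drift and $V_i\le\frac14$, so $\Ec_T\ge a/4$.

Second, if $\delta>0$, take $a=\min\{\frac12,(d\delta/8)^{1/3}\}$ and $a_{t,i}=(a-\delta(T+1-t))_+$. Each step has size at most $\delta\le\Delta$, and $V_i\le2a^3/(d\delta)\le\frac14$. Again $\Ec_T\ge a/4$.

Third, let $u=\min\{d\Delta,\frac14\}$ and $k=\lfloor1/(4u)\rfloor\ge1/(8u)$. If $T<kd$, the first construction already gives $\Ec_T\ge c\sqrt u$. Otherwise keep the array at zero through time $T+1-kd$. In the remaining $kd$ steps, visit the coordinates cyclically and add $\pm u$ to the visited coordinate, with a fresh uniform sign each time. The entries stay in $[-\frac14,\frac14]$, and the environment is a martingale with steps $u/(2d)\le\Delta$. Each $a_{T+1,i}/u$ is a sum of $k$ signs, so $\E a_{T+1,i}^2=u^2k$ and, by the fourth moment bound, $\E|a_{T+1,i}|\ge u\sqrt{k/3}$. Also $\E V_i\le2u^2k^2\le\frac18$. The Cauchy--Schwarz inequality in \eqref{assouad} gives
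\[
\Ec_T\ge\tfrac12\big(3^{-1/2}-8^{-1/2}\big)u\sqrt k\ge c\sqrt u .
\]
The largest of the three bounds is at least $cr^*$. \qed

\subsection{Proof of Theorem \ref{erm}}\label{pferm}
(i) By Lemma~\ref{vc}(b) and Theorem~\ref{unif}, ERM on the last $w$ examples has
\[
\Ec_T\le2\E\|\hat P_w-P_{T+1}\|_\Lc\le C\big(\sqrt{d/w}+\delta w+\lambda(\Delta\sqrt{dw})\big).
\]
Take $w=\lfloor\min\{T,\,(d/\delta^2)^{1/3},\,\Delta^{-1}\Lambda(d\Delta)^{-1/2}\}\rfloor$. If this is less than $d$, the claim is trivial.

(ii) Let $\Xc=[0,1)\cup\{x_*\}$. The class consists of $h_*=\1_{\{x_*\}}$ and the thresholds $h_\theta=\1_{[0,\theta)}$, and it has VC dimension $1$. Write $\eta_t(x)=2P_t(Y=1\mid X=x)-1$ and $\rho=\sqrt\Delta\ln^{1/4}(1/\Delta)$. Let $\kappa\in(0,1)$ be a universal constant, fixed at the end.

\emph{Case $\|\alpha\|_2\ge\kappa\rho$.} Put all feature mass on $x_*$, with constant $\eta_t(x_*)=a\in[0,\frac12]$. The centered variable $W=\sum_t\alpha_t(2Y_t-1-a)$ has $\E W^2\ge\frac34\|\alpha\|_2^2$ and $\E W^4\le7\|\alpha\|_2^4$. Hence its negative part has mean $\frac12\E|W|\ge c\|\alpha\|_2$. By the Paley--Zygmund inequality, $\Pr(W<-c_1\|\alpha\|_2)\ge c_1$ for a universal $c_1>0$. Take $a=\min\{\frac12,c_1\|\alpha\|_2\}$. When $a+W<0$, ERM returns a threshold and loses $a$. Thus $\Ec_T\ge c_1a\ge c\kappa\rho$.

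\emph{Case $\|\alpha\|_2<\kappa\rho$.} Since $\|\alpha\|_2\ge T^{-1/2}$, we have $T>\rho^{-2}$. Set
\[
q=\lfloor\tfrac14\log_8(1/\Delta)\rfloor,\qquad k=\lfloor1/(q\rho^2)\rfloor,\qquad n=qk\le\rho^{-2}.
\]
For small $\Delta$, both $q$ and $k$ are positive and $k\le1/\Delta$. Put feature mass $\frac12$ on $x_*$ and spread the rest uniformly on $[0,1)$. Keep $\eta_t(x_*)$ equal to a constant $g$, chosen below. On $[0,1)$, keep $\eta_t=0$ through time $T+1-n$, and divide the last $n$ steps into $q$ phases of $k$ steps.

Phase $l$ acts on an interval $I_l$, starting with $I_1=[0,1)$. Let $\chi_l$ equal $1/|I_l|$ on the left half of $I_l$, $-1/|I_l|$ on the right half, and $0$ elsewhere. Each step adds $\pm\Delta\chi_l$ to $\eta_t$ with a fresh uniform sign. Once the sum of the signs in the phase reaches $\lceil2\sqrt k\rceil$ in absolute value, the phase makes no further changes. Let $U_l$ be the final sum. Cut $I_l$ into eight equal parts, and let $I_{l+1}$ be the fourth part if $U_l>0$ and the first part otherwise.

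On $[0,1)$ we have $|\eta_t|\le3\sqrt k\,\Delta\sum_{l\le q}8^{l-1}\le\Delta^{1/4}\le1$. The environment is therefore well defined, and it is a martingale with steps at most $\Delta/4$.

The $U_l$ are independent, identically distributed and symmetric. By Kolmogorov's inequality a phase stops early with probability at most $\frac14$, so $\frac34k\le\E U_l^2\le k$. As $|U_l|\le3\sqrt k$, this gives $\E|U_l|\ge\sqrt k/4$. For $\theta\in I_{q+1}$, the integral $\int_0^\theta\chi_l$ is at least $\frac38$ if $U_l>0$, and lies in $[0,\frac18]$ otherwise. Hence
\[
\int_0^\theta\eta_{T+1}\ge G:=\frac\Delta8\sum_{l=1}^q(3U_l^+-U_l^-).
\]
We have $\E G\ge\Delta q\sqrt k/32\ge c\rho$ and $\operatorname{Var}G\le\Delta^2qk$. Choose $g=\E G/4\le1$. For small $\Delta$, Chebyshev's inequality gives $\Pr(G\ge2g)\ge\frac34$. On this event, $h_*$ has excess risk at least $(G-g)/2\ge g/2$ under $P_{T+1}$.

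Under $P_1$, however, $h_*$ beats every threshold by $g/2$. Let $\hat P_\alpha$ be the weighted empirical measure. ERM returns $h_*$ whenever $\|\hat P_\alpha-P_1\|_\Lc<g/4$. At most $n$ of the $P_t$ with $t\le T$ differ from $P_1$, and their total absolute weight is at most $\sqrt n\|\alpha\|_2\le\kappa$. Lemma~\ref{vc}(b) and Theorem~\ref{unif} give
\[
\E\|\hat P_\alpha-P_1\|_\Lc\le C\|\alpha\|_2+C\kappa\lambda(\Delta/\rho)\le C\kappa\rho .
\]
Fix $\kappa$ so that this is at most $g/16$. By Markov's inequality, ERM returns $h_*$ with probability at least $\frac34$. Both events hold with probability at least $\frac12$, so $\Ec_T\ge g/4\ge c\rho$. \qed

\subsection{Proof of Theorem \ref{walk}}
{\bf Upper bound.} We use the Markov type inequality of Naor, Peres, Schramm and Sheffield \cite{npss}. For a stationary reversible chain on a finite set, $p\ge2$, and any map $F$ into $\ell_p$, it states that
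\[
\E\|F(S_{t+n})-F(S_t)\|_p^2\le16(p-1)\,n\,\E\|F(S_{t+1})-F(S_t)\|_p^2 .
\]
Let $s=\Delta\sqrt{dw}$. We claim that $\E\mu(f_t\ne f_{t+n})\le C\lambda(s)$ for $n\le w$, and we may assume $s\le1$. Take an $s$-cover $g_1,\ldots,g_N$ of $\Hc$ under $\mu$ as in Lemma~\ref{vc}(a), and put $F(S_t)=(\mu(f_t\ne g_i))_{i\le N}$. The triangle inequality gives
\[
\|F(S_t)-F(S_{t'})\|_\infty\le\mu(f_t\ne f_{t'})\le\|F(S_t)-F(S_{t'})\|_\infty+2s .
\]
The claim follows by taking $p=2+\ln N$, for which $\|\cdot\|_\infty\le\|\cdot\|_p\le e\|\cdot\|_\infty$ on $\R^N$.

Since $\hat h$ minimizes the empirical error, $\hat P_w(\hat h\ne f_{T+1})\le2\hat P_w(L_{f_{T+1}})$. By the claim, the right side has mean at most $C\lambda(s)$. The first part of Lemma~\ref{vc}(c), applied to the features and the sets $\{h\ne h'\}$, now gives
\[
\Ec_T\le C\lambda(\Delta\sqrt{dw})+C\,d\ln(ew/d)/w\le C\big(d\Delta\,\Lambda(d\Delta)\big)^{2/3}.
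\]

\noindent
{\bf Lower bound.} Let $\mu$ be uniform on $\{1,\ldots,d\}\times[0,1)$, and let $\Hc$ consist of the maps $(i,x)\mapsto\1\{x<\theta_i\}$. Its VC dimension is $d$. Put $u=d\Delta/2$ and $M=\lfloor(2u)^{-1/3}\rfloor\ge2$. The target has $\theta_i=uS_{t,i}$, where the coordinates $S_{t,i}\in\{0,\ldots,M-1\}$ are independent stationary chains. With probability $1/d$ a coordinate attempts a uniform $\pm1$ step, and it stays put if the step would leave the range. The chain is reversible with uniform stationary law, and $\E[\mu(f_t\ne f_{t+1})^2]\le2(u/d)^2\le\Delta^2$. We extend it to all integer times.

The function $\phi(v)=\cos(\pi(v+\frac12)/M)$ has mean square $\frac12$. It is an eigenfunction of the coordinate chain with eigenvalue $1-(1-\cos(\pi/M))/d\in[0,1-2/(dM^2)]$. Let $n=dM^2$, and let $V,V'$ be conditionally independent copies of $S_{T+1,i}$ given $S_{T+1-n,i}$. Then
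\[
1-e^{-4}\le\E(\phi(V)-\phi(V'))^2\le\frac{2\pi}M\,\E|V-V'|,
\]
so $\E|V-V'|\ge M/7$.

With probability at least $1-nuM/d\ge\frac12$, no feature at times $T+1-n,\ldots,T$ falls in $\{i\}\times[0,uM)$. This event is independent of the chain. On it, the sample is conditionally independent of $S_{T+1,i}$ given $S_{T+1-n,i}$. By the triangle inequality, the expected error on the $i$-th interval, given the event, is at least $\frac u{2d}\E|V-V'|$. Summing over $i$ gives $\Ec_T\ge uM/28\ge c(d\Delta)^{2/3}$. \qed

\subsection{Proof of Proposition \ref{avg}}
We may assume $d\delta\le1$. Divide time into blocks of length $w=\lceil(d\Lambda(d\delta)/\delta^2)^{1/3}\rceil\ge d$. At the start $s$ of each block after the first, select one hypothesis for each trace of $\Hc$ on the preceding $w$ features. During the block, run exponential weights on these hypotheses. The expected regret against the best of them is at most $C\sqrt{wd\ln(ew/d)}$ \cite{cbl}.

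Let $m_t=\E\inf_hP_t(L_h)$. Let $h_s$ be an $\Fc_s$-measurable hypothesis whose risk under $P_s$ is within $\delta$ of the infimum, and let $g_s$ be the selected hypothesis with the same trace. Lemma~\ref{vc}(b) gives $\E\mu(g_s\ne h_s)\le C\sqrt{d/w}$. By \eqref{model}, $\E P_t(L_{h_s})\le m_s+w\delta$ throughout the block. The same argument over one step, with arbitrarily accurate minimizers, gives $m_{t+1}\le m_t+\delta$. Hence $m_t\ge m_{s+w}-w\delta$ throughout the block. The average excess risk over the block is therefore at most
\[
C\sqrt{d\ln(ew/d)/w}+2w\delta+(m_s-m_{s+w}).
\]
The last term telescopes over blocks to at most $1$, so it vanishes in the long-run average. The first two terms are at most $C(d\delta\,\Lambda(d\delta))^{1/3}$. \qed

\end{document}
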